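# Below the Box

Claude

*Autonomous unpublished manuscript*

### Coherent Dictionaries for Computation in Superposition

**Abstract.** A vector in superposition stores $k$ of $m$ features as a sum of columns in $\mathbb R^d$. For Gaussian columns and $\log k=o(\log m)$, the width at which one layer of canonical threshold units computes every conjunction of fixed arity on a random input is $2k\log m$ to first order. We ask whether another dictionary can lower the constant $2$. An incoherent ensemble cannot: we prove the lower bound $2k\log m$ for independent columns of any law and local readouts with vanishing cross-talk. A coherent dictionary can: we construct one, with sparse integer columns arranged in a tree, that is reliable at width $1.998\,k\log m$. The gain is small but of first order. The Gaussian constant is therefore not the limit of a single threshold layer, and near-orthogonality is strictly suboptimal, already for feature recovery.

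**Keywords:** computation in superposition, dictionary design, reliability, coherence, mismatched decoding, stochastic localization

## 1 Introduction

A layer that computes in superposition reads many decisions from one short vector. The vector is the sum of the columns of the $k$ active features, and each decision is a linear threshold test. The usual design principle is to make the $m$ columns nearly orthogonal, so that each test responds only weakly to the features it does not concern. Does this principle give the smallest width?

Conjunctions make the question precise. Li et al. (2026, Theorem 6.1(a)) take Gaussian columns, probe a tuple with the sum of its columns, and optimize a common bias. They show that the sharp width for getting all $r$-way conjunctions right on a random input is

$$
k\Bigl((2r-1)\sqrt{2\log k}+\sqrt{2\log(m-k)}\Bigr)^2 .
$$

They call this the box threshold. When $\log k=o(\log m)$ it is $2k\log m$ to first order for every fixed $r$, the smallest of their four constants $16,8,4,2$ for pairwise conjunction. They leave designed dictionaries as an open direction. Table 1 shows what design does to this constant.

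**Table 1.** Least reliable width for $r$-way conjunction when $\log k=o(\log m)$, in units of $k\log m$.

| Dictionary and readouts | Width | Source |
|---|---|---|
| Gaussian columns, canonical probes | $2$ | Li et al. (2026) |
| Best incoherent ensemble | $2$ | Theorem 5.2 |
| Tree dictionary | at most $1.998$ | Theorem 4.2 |

Call $k\log m/d$ the rate of a network, so that the Gaussian rate is $1/2$. With sparse nonnegative columns, a stored coordinate is approximately a Poisson count. Its upper tail is heavier than a Gaussian tail, and its lower tail is lighter. A test for the presence of a column meets the upper tail. At mean load $2$, the union bound for such tests supports only the rate $6\log(3/2)-2\approx0.43$.

A tree lets us test for absence. Each child is obtained from its parent by deleting a few entries, and it is recognized because the stored vector is small where the deletions occurred. The rates of these tests add along the tree, and at load $2$ they already reach the Gaussian value $1/2$. The Poisson count also has a hard lower edge, so a rare negative entry is easy to detect. Adding entries equal to $-2$ with mean load $\eta$ gives the rate

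$$
\frac12+\Bigl(\frac53-2\log2\Bigr)\eta-(35-2\log6)\,\eta^2. \tag{1}
$$

Here $5/3$ is the gain from reading the new entries, and $2\log2$ is the damage they do to the deletion tests. The gain is the larger.

**Results.** The tests in the tree have an explicit limiting read law (Lemma 3.1). Their total rate is at least (1) (Proposition 4.1). One threshold unit per gate performs all the tests at once, which gives width $1.998\,k\log m$ (Theorem 4.2). In the other direction, a coupling lemma (Lemma 5.1) shows that every incoherent ensemble needs width $(2-o(1))k\log m$ (Theorem 5.2). This converse does not assume that the interference is approximately Gaussian.

**Previous work.** Superposition as a model of representation and computation is developed by Elhage et al. (2022) and Hänni et al. (2024). Garg et al. (2026) bound the width needed for correctness on every support. For random supports or a fixed input, Ivanitskiy et al. (2026) and Vompa (2026) prove upper bounds of order $k\log m$ using nearly orthogonal columns. The closest work is Li et al. (2026), whose constant $2$ is the smallest we know of in the literature for one threshold layer. The same constant governs the Lasso and $\ell_1$ minimization with Gaussian measurements in this regime (Wainwright, 2009; Donoho and Tanner, 2009).

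Our construction borrows two ideas. Hashing features to a few coordinates comes from Bloom (1970). Nested codebooks come from Cover (1972), and they are known to outperform independent codewords when the decoding metric is constrained (Somekh-Baruch, 2013; Scarlett et al., 2015, 2016), following a related discovery of Lapidoth (1996). In those works the channel is given. Here the noise is made of the columns themselves, so any change to the code also changes the channel.

Our converse uses the stochastic localization of Eldan (2013, 2020). Zou et al. (2026) prove that every law has a self-coupling that attains the Gaussian correlation within the Gaussian information budget. Lemma 5.1 is in the same spirit. It controls the conditional mean vector and keeps the new sample independent of prescribed side information.

## 2 Model and criteria

Let $e_1,\dots,e_m\in\mathbb R^d$, let $S$ be an independent uniform $k$-subset of $[m]$, and put $u=\sum_{i\in S}e_i$. Throughout, $k\to\infty$, $m/k\to\infty$, the arity $r\ge1$ is fixed, and logarithms are natural.

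**Gates and reliability.** There is one gate for each ordered tuple $I$ of $r$ distinct features. It outputs $\mathbf 1\{\langle w_I,u\rangle>\theta_I\}$, and its target is $1$ exactly when all its features lie in $S$. The case $r=1$ is feature recovery. Let $X$ be the number of wrong outputs. A sequence of networks is *reliable* if $\mathbb P(X=0)\to1$.

**Ensembles.** An ensemble consists of a probability space $(\Omega,\mu)$ of labels and measurable maps

$$
e:\Omega\to\mathbb R^d,\qquad w:\Omega^r\to\mathbb R^d,\qquad\theta:\Omega^r\to\mathbb R,
$$

with $e$ and $w$ square integrable. All of these may depend on $k$ and $m$. The features receive independent labels $\xi_i\sim\mu$. Feature $i$ has column $e(\xi_i)$, and gate $I$ uses $w(\xi_I)$ and $\theta(\xi_I)$. The probe need not lie in the span of the gate's columns.

**Definition 2.1 (Incoherence).** Let $\xi_1,\dots,\xi_r,Y_1,\dots,Y_k$ be independent labels, and write $w=w(\xi_1,\dots,\xi_r)$. The *signal* and the *cross-talk* are

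$$
a=\langle w,e(\xi_r)\rangle,\qquad\kappa=\Bigl(\sum_{i\le k}\langle w,e(Y_i)\rangle^2\Bigr)^{1/2}.
$$

The ensemble is *incoherent* if $\mathbb E|a-1|\to0$ and

$$
\log\mathbb E\,m^{C\kappa}=o(\log m)\qquad\text{for every fixed }C>0. \tag{2}
$$

The condition on $a$ fixes the scale of the probe. Condition (2) makes cross-talk of constant size less likely than every negative power of $m$. At widths of order $k\log m$ it holds for Gaussian columns with canonical probes. It also holds for sparse hashed columns, whose interference has Poisson tails. Both are checked in Appendix B.3.

## 3 The tree and its read law

Fix $\eta=1/200$ and a multiple $b$ of $200$, and put $N=b^2$ and $J=N-2b$. These numbers do not depend on $k$ or $m$. Split the coordinates into $L$ blocks of size $bk$, so that $d=Lbk$. Take a forest with $M_0$ roots at level $0$, in which each node at level $j-1$ has $M_j$ children. The leaves are at level $J$.

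**Columns.** Perform the following construction independently in every block.

1. Each root receives $N$ *positive slots* and $\eta b$ *negative slots*. Every slot is sent to an independent uniform coordinate of the block.
2. A root holds all its positive slots. Every other node takes the slots held by its parent and *drops* one, chosen uniformly and independently. A leaf therefore holds $2b$ slots.
3. The column of a leaf gets $+1$ for each slot it holds and $-2$ for each negative slot of its root. Contributions to the same coordinate add.

**Node reads.** Write $u(s)$ for the entry of $u$ at the coordinate of slot $s$. The mean entry of $u$ is $\bar u=2-2\eta$. In one block, define

$$
T_v=\begin{cases}\displaystyle\sum_{s\text{ a negative slot of }v}\bigl(\bar u-2-u(s)\bigr)&\text{if }v\text{ is a root},\\[3mm] \bar u-u(s)&\text{if }v\text{ drops the slot }s.\end{cases}
$$

Let $D_v$ be the average of $T_v$ over the $L$ blocks. It is an affine function of $u$.

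Call a node *active* if it is an active leaf or an ancestor of one. Put $\phi(x)=e^x-1-x$ and

$$
\Lambda(\sigma)=2\phi(-\sigma)+\eta\,\phi(2\sigma).
$$

**Lemma 3.1 (Read law).** *Fix $k$ active leaves with distinct roots. For each node $v$, the variables $T_v$ in different blocks are independent and identically distributed. For fixed $\sigma\in\mathbb R$, the value of $\log\mathbb Ee^{\sigma T_v}$ is as follows, up to an error $o(1)$ that is uniform over nodes and active sets.*

| Node $v$ | Limit of $\log\mathbb Ee^{\sigma T_v}$ |
|---|---|
| active root | $\eta b\,\Lambda(\sigma)$ |
| inactive root | $\eta b\,(\Lambda(\sigma)-2\sigma)$ |
| active, not a root | $\Lambda(\sigma)$ |
| inactive child of an active node holding $h$ slots | $\Lambda(\sigma)+\log(1-p+pe^{-\sigma})$, where $p=2b/h$ |

*For $\sigma\ge0$, every node other than a root has $\log\mathbb Ee^{\sigma T_v}\le\Lambda(\sigma)+o(1)$.*

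**Proof.** The first claim holds by construction. Work in one block and condition on all drops. Give a slot weight $1$ if an active leaf holds it, weight $-2$ if it is a negative slot of an active root, and weight $0$ otherwise. There are $2bk$ slots of weight $1$ and $\eta bk$ of weight $-2$. An entry of $u$ is the total weight of the slots sent to that coordinate.

The read $T_v$ inspects $q$ slots, where $q=1$ or $q=\eta b$. Condition on their coordinates, and suppose first that these are distinct. Each other slot, of weight $c$, then contributes the independent factor

$$
1+\frac q{bk}\,(e^{-\sigma c}-1)
$$

to $\mathbb Ee^{\sigma T_v}$. The product of these factors and $e^{q\sigma\bar u}$ is $\exp(q\Lambda(\sigma)+o(1))$.

The inspected coordinates fail to be distinct with probability $O(1/k)$. In that case each factor is at most $1+qe^{2q|\sigma|}/(bk)$, and the inspected slots contribute a bounded amount. The conditional expectation is thus bounded, and this case is negligible.

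It remains to include the weights of the inspected slots. At a root, a slot of weight $c$ contributes $e^{-\sigma(2+c)}$, with $c=-2$ if the root is active and $c=0$ otherwise. At any other node the dropped slot contributes $e^{-\sigma c}$ with $c\in\{0,1\}$, which gives the final claim.

Each root has at most one active leaf. If $v$ is active, that leaf does not hold the slot dropped by $v$, so $c=0$. If $v$ is an inactive child of an active node, that leaf holds $2b$ of the parent's $h$ slots, independently of the choice made by $v$. Then $c=1$ with probability $2b/h$. Averaging over the drops completes the proof. $\square$

## 4 Coherent dictionaries: below the box

An active node has a read near zero. The Chernoff exponents for an inactive node to imitate it are

$$
\rho_-=\sup_{\sigma\ge0}\bigl\{2\sigma-\Lambda(\sigma)\bigr\},\qquad
\rho(p)=\sup_{\sigma\ge0}\bigl\{-\Lambda(\sigma)-\log(1-p+pe^{-\sigma})\bigr\}.
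$$

The first applies to each negative slot of a root, and the second to each drop. They determine how many roots and children the forest can afford. Summing over the levels and dividing by $b$ leads, as $b\to\infty$, to the rate

$$
\mathcal C(\eta)=\eta\rho_-+2\int_0^1\frac{\rho(p)}{p^2}\,\mathrm dp .
$$

**Proposition 4.1 (Rate of the tree).** *For every $\eta\ge0$, $\mathcal C(\eta)$ is at least the expression (1). In particular, $\mathcal C(1/200)>0.5006$.*

*Proof sketch.* Use $\sigma=\log6$ at the root. For the drops, substitute $p=2y/(1-y+2y^2)$ and use $\sigma=-\log(1-y)$. One integration by parts makes both remaining integrals elementary. The computation is in Appendix A.1.

**Theorem 4.2 (Below the box).** *For every $r\ge1$ there is a constant $\alpha_r$ with the following property. If $k\to\infty$ and $m\ge k^{\alpha_r}$, there are reliable networks for $r$-way conjunction of width*

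$$
d\le1.998\,k\log m .
$$

*The columns have integer entries. Gate $I$ outputs $\mathbf 1\{R_{I_1}(u)+\dots+R_{I_r}(u)>\theta\}$, with one affine read $R_i$ per feature and a common bias $\theta$. The networks can be chosen to be deterministic, or to be ensembles.*

*Proof sketch.* Choose the branching numbers just below the Chernoff limits. With high probability, every active node reads nearly zero, and the first inactive node on every path has a read below a fixed negative constant. A leaf adds the reads along its path with weights $1,\delta,\delta^2,\dots$. For small $\delta$, the first inactive node outweighs everything below it. A single linear test therefore carries out the whole descent through the tree. The full proof is in Appendix A.2.

The construction extends the observation of Li et al. that shared reads make reliability cheaper. All leaves below a node share its read, so the union bound pays for that node only once. A leaf's read is also almost unchanged when the leaf is replaced by a sibling, which is the opposite of incoherence.

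## 5 Incoherent dictionaries: the box is optimal

To prove failure, we couple an inactive feature to the active set so that the active columns imitate its signal. The active labels must remain mutually independent. Otherwise the coupling might describe only atypical inputs, which do not affect reliability. We therefore draw them one at a time, each independent of its predecessors.

**Lemma 5.1 (Coupling with side information).** *Let $(V,\xi)$ take finitely many values, let $e(\xi)\in\mathbb R^d$ have mean $\bar e$, and let $t>0$. There are random variables $Y$ and $\xi'$, each with the law of $\xi$, such that $Y$ is independent of $V$,*

$$
I(V,\xi\,;Y)\le\frac{t^2d}2,\qquad I(\xi\,;\xi')\le I(\xi\,;V)+\frac{td}2, \tag{3}
$$

*and*

$$
\mathbb E[e(Y)\mid V,\xi]=\bar e+t\bigl(e(\xi)-\mathbb E[e(\xi')\mid V,\xi]\bigr). \tag{4}
$$

*Proof sketch.* Run stochastic localization for time $t$, centering the columns conditionally on $V$ so that the law of $V$ never changes. Draw two independent samples from the localized measure. Their information is quadratic in $t$ because the first-order term has mean zero. See Appendix B.1.

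**Theorem 5.2 (Converse for incoherent ensembles).** *Every reliable incoherent ensemble for $r$-way conjunction has*

$$
d\ge(2-o(1))\,k\log m .
$$

*Proof sketch.* Fix $\tau>1$ and apply Lemma 5.1 about $k$ times with $t\approx\tau/k$. Incoherence makes the term involving $\xi'$ negligible, so the inactive feature gains $\tau$ times its own signal and its gate fires. The total information is about $\tau^2d/(2k)$. Reliability forces it to be at least about $\log m$. See Appendix B.2.

**Corollary 5.3 (Incoherence is suboptimal).** *Let $\log k=o(\log m)$. The least reliable width among incoherent ensembles is $(2+o(1))k\log m$, and the Gaussian ensemble attains it. Among all ensembles the least reliable width is at most $1.998\,k\log m$.*

**Proof.** Combine Theorems 4.2 and 5.2 with the box threshold quoted in Section 1. The Gaussian ensemble is incoherent by Appendix B.3. $\square$

## 6 Discussion

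The constant $2$ is exact for incoherent ensembles, whether their columns are dense or sparse. It is not exact for a threshold layer in general. We have not determined the optimal constant over all dictionaries, and the parameters of the tree were chosen to keep the integrals elementary. The separation is asymptotic: the exponent $\alpha_r$ from our proof is very large, and the margins are very small constants.

The converse does not cover deterministic incoherent dictionaries or probes that depend on the whole dictionary. The construction uses probes different from its columns, and we do not know whether canonical probes can also go below $2$.

---

# Appendix

## A Proofs for the tree

### A.1 Proof of Proposition 4.1

*The root.* We have $2\sigma-\Lambda(\sigma)=2-2e^{-\sigma}-\eta\phi(2\sigma)$. The choice $\sigma=\log6$ gives

$$
\rho_-\ge\frac53-\eta\,(35-2\log6). \tag{A.1}
$$

*The drops.* For $0<y\le1/2$ put

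$$
p=\frac{2y}{1-y+2y^2},\qquad\sigma=-\log(1-y).
$$

Since $1/p=y-\tfrac12+\tfrac1{2y}$, the map $y\mapsto p$ is increasing from $(0,1/2]$ onto $(0,1]$, and $2p^{-2}\,\mathrm dp=(y^{-2}-2)\,\mathrm dy$. Moreover

$$
1-p+pe^{-\sigma}=\frac{1-y}{1-y+2y^2},\qquad-2\phi(-\sigma)=2y+2\log(1-y).
$$

Hence $\rho(p)\ge F(y)-\eta G(y)$, where

$$
F(y)=2y+\log(1-y)+\log(1-y+2y^2),\qquad G(y)=(1-y)^{-2}-1+2\log(1-y).
$$

Both functions are $O(y^2)$ at zero, and

$$
F'(y)=\frac{2y(1-2y^2)}{(1-y)(1-y+2y^2)},\qquad G'(y)=\frac{2y(2-y)}{(1-y)^3}.
$$

The function $W(y)=(1-y)(1-2y)/y$ satisfies $W'=-(y^{-2}-2)$ and $W(1/2)=0$. Integration by parts therefore has no boundary terms. It gives

$$
\int_0^{1/2}(y^{-2}-2)F\,\mathrm dy=\int_0^{1/2}WF'\,\mathrm dy
=\int_0^{1/2}\Bigl(4y-\frac{2(4y-1)}{1-y+2y^2}\Bigr)\mathrm dy=\frac12,
$$

because $1-y+2y^2$ equals $1$ at both endpoints. With $z=1-y$, it also gives

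$$
\int_0^{1/2}(y^{-2}-2)G\,\mathrm dy=\int_0^{1/2}WG'\,\mathrm dy
=2\int_{1/2}^1\Bigl(2+\frac1z-\frac1{z^2}\Bigr)\mathrm dz=2\log2 .
$$

Thus $2\int_0^1\rho(p)p^{-2}\,\mathrm dp\ge\tfrac12-2\eta\log2$. Adding $\eta$ times (A.1) proves the bound (1).

Finally, $5/3-2\log2>0.28$ and $35-2\log6<31.5$. At $\eta=1/200$ the bound exceeds $0.5+0.0014-0.0007875>0.5006$. $\square$

### A.2 Proof of Theorem 4.2

*Parameters.* Put $\rho_0=\eta b\rho_-$ and $\rho_j=\rho(2b/(N-j+1))$ for $1\le j\le J$. Each exponent is positive, because its objective vanishes at $\sigma=0$ and has positive derivative there. Each supremum is attained at some finite $\sigma_j>0$, because $\Lambda$ grows superlinearly. Since $\rho$ is nondecreasing,

$$
\sum_{j=1}^J\rho_j=\sum_{h=2b+1}^N\rho(2b/h)\ge2b\int_{2b/N}^1\frac{\rho(p)}{p^2}\,\mathrm dp-\rho(1).
$$

Here $2b/N=2/b\to0$ as $b\to\infty$. By Proposition 4.1 we can fix $b$ so that $\sum_{j=0}^J\rho_j>0.5006\,b$. Set

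$$
L=\Bigl\lfloor\frac{1.998\log m}b\Bigr\rfloor,\qquad M_j=\bigl\lceil\exp(0.9999\,\rho_jL)\bigr\rceil .
$$

Then $d=Lbk\le1.998\,k\log m$. For large $m$, the number $M=\prod_jM_j$ of leaves satisfies

$$
\log M\ge0.50054\,(1.998\log m-b)\ge1.00005\log m .
$$

*Labels.* Give each feature an independent uniform leaf as its label, and use the column of that leaf. Except with probability $k^2/M_0+km/M$, the active features have distinct roots and no inactive feature shares a leaf with an active one. Condition on labels and a support with these properties, so that Lemma 3.1 applies. Below, $c$ denotes positive constants that depend only on $r$.

*First inactive nodes.* Consider the inactive roots and the inactive children of active nodes. There are at most $kM_j$ of them at level $j$. By Lemma 3.1 and Chernoff's bound, each satisfies

$$
\mathbb P(D_v\ge-\gamma)\le\exp\bigl(L(\sigma_j\gamma-\rho_j+o(1))\bigr).
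$$

Fix $\gamma>0$ with $\sigma_j\gamma\le0.00005\,\rho_j$ for every $j$. Except with probability $O(ke^{-cL})$,

$$
D_v<-\gamma\quad\text{for every inactive root and every inactive child of an active node}. \tag{A.2}
$$

*All nodes.* Since $\eta b\ge1$, Lemma 3.1 with $\sigma=1$ gives $\mathbb P(D_v>K)\le\exp(L(\eta b\Lambda(1)-K+o(1)))$ for every node. The forest has $e^{O(L)}$ nodes. For a large constant $K$, except with probability $O(e^{-cL})$,

$$
D_v\le K\quad\text{for every node}. \tag{A.3}
$$

*Active nodes.* Put

$$
\delta=\min\Bigl\{\frac12,\frac\gamma{4K}\Bigr\},\qquad g=\frac{\gamma\delta^J}4,\qquad\varepsilon=\frac g{4r}.
$$

We have $\Lambda(0)=\Lambda'(0)=0$. Chernoff's bound with small fixed $\sigma$ of each sign therefore gives $\mathbb P(|D_v|>\varepsilon)\le2e^{-cL}$ at an active node, for large $k$. There are $k(J+1)$ active nodes. Except with probability $O(ke^{-cL})$,

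$$
|D_v|\le\varepsilon\quad\text{for every active node}. \tag{A.4}
$$

*The gates.* Let $v_0,\dots,v_J$ be the path from a root to the leaf of feature $i$, and define

$$
R_i=\sum_{j=0}^J\delta^jD_{v_j}.
$$

Assume (A.2)–(A.4). If $i$ is active, then $|R_i|\le2\varepsilon$. If $i$ is inactive, let $v_j$ be the first inactive node on its path. Then

$$
R_i\le2\varepsilon-\gamma\delta^j+2K\delta^{j+1}\le2\varepsilon-\frac{\gamma\delta^j}2\le2\varepsilon-2g .
$$

A tuple of active features has total read at least $-2r\varepsilon=-g/2$. A tuple containing an inactive feature has total read at most $2r\varepsilon-2g=-3g/2$. The bias $\theta=-g$ therefore makes every gate correct.

The total failure probability is $O(k^2m^{-c})$, which tends to zero when $m\ge k^{3/c}$. Some realization of the slots and drops does at least as well as the average, and fixing it gives an ensemble. Fixing the labels in the same way gives a deterministic network. $\square$

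## B Proofs for the converse

### B.1 Proof of Lemma 5.1

*The process.* Let $\pi_0$ be the law of $(V,\xi)$, restricted to its atoms $\omega=(v,x)$ of positive mass. Fix $\delta>0$. For a strictly positive probability vector $\pi$ on these atoms, define

$$
f_\pi(v,x)=e(x)-\sum_{x'}\pi(x'\mid v)\,e(x'),\qquad
\Sigma_\pi=\sum_\omega\pi(\omega)f_\pi(\omega)f_\pi(\omega)^{\top},\qquad
g_\pi=(\Sigma_\pi+\delta I)^{-1/2}f_\pi .
$$

The function $g_\pi$ is bounded and smooth in $\pi$. Let $B$ be a standard Brownian motion in $\mathbb R^d$, and solve

$$
\mathrm d\pi_s(\omega)=\pi_s(\omega)\,\langle g_{\pi_s}(\omega),\mathrm dB_s\rangle .
$$

For each $v$ we have $\sum_x\pi(v,x)g_\pi(v,x)=0$, so the $V$-marginal of $\pi_s$ is constant. The equation for $\log\pi_s(\omega)$ has bounded coefficients, so the solution stays strictly positive and exists for all time. Each $\pi_s(\omega)$ is a bounded martingale. Abbreviate $f_s,\Sigma_s,g_s$ for the values at $\pi_s$.

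Give a pair $\omega=(v,x)$, $\omega'=(v',x')$ the probability

$$
\Pi(\omega,\omega')=\mathbb E[\pi_t(\omega)\pi_t(\omega')],
$$

and set $(V,\xi)=\omega$ and $Y=x'$. Both marginals of $\Pi$ equal $\pi_0$. Summing over $x$ gives $\pi_0(v)\pi_0(\omega')$, so $Y$ is independent of $V$.

*Information in $Y$.* Put

$$
G_s(\omega,\omega')=\langle g_s(\omega),g_s(\omega')\rangle,\qquad H_s=\int_0^sG_{s'}\,\mathrm ds' .
$$

By Itô's formula, $U_s=\pi_s(\omega)\pi_s(\omega')$ has drift $U_sG_s$. Hence $U_se^{-H_s}$ is a martingale. The log-sum inequality gives

$$
\Pi(\omega,\omega')\log\frac{\Pi(\omega,\omega')}{\pi_0(\omega)\pi_0(\omega')}
=\mathbb E[U_t]\log\frac{\mathbb E[U_t]}{\mathbb E[U_te^{-H_t}]}\le\mathbb E[U_tH_t].
$$

Summing over pairs and applying Itô's formula again,

$$
I(V,\xi\,;Y)\le\int_0^t\mathbb E\sum_{\omega,\omega'}\pi_s(\omega)\pi_s(\omega')\bigl(G_s+G_sH_s\bigr)(\omega,\omega')\,\mathrm ds, \tag{B.1}
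$$

where the product $G_sH_s$ is entrywise. The first term vanishes because $g_s$ has mean zero under $\pi_s$.

Let $\tilde G_s$ and $\tilde H_s$ be the matrices obtained from $G_s$ and $H_s$ by multiplying the entry $(\omega,\omega')$ by $\sqrt{\pi_s(\omega)\pi_s(\omega')}$. Both are positive semidefinite. The nonzero eigenvalues of $\tilde G_s$ are those of $\Sigma_s(\Sigma_s+\delta I)^{-1}$, so $\tilde G_s\preceq I$ and $\operatorname{tr}\tilde G_s\le d$. The second term in (B.1) is therefore

$$
\mathbb E\operatorname{tr}(\tilde G_s\tilde H_s)\le\mathbb E\operatorname{tr}\tilde H_s=\int_0^s\mathbb E\operatorname{tr}\tilde G_{s'}\,\mathrm ds'\le sd .
$$

The equality uses the martingale property of $\pi_s(\omega)$. Integrating over $s$ proves the first bound in (3).

*Information in $\xi'$.* Choose $s$ uniformly in $[0,t]$, independently of $B$. Draw $(V,\xi)$ from $\pi_s$, and then draw $\xi'$ independently from $\pi_s(\cdot\mid V)$. The pair $(V,\xi)$ again has law $\pi_0$, and $\xi'$ has the law of $\xi$. This defines the conditional law of $\xi'$ given $(V,\xi)$. Data processing and the chain rule give

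$$
I(\xi\,;\xi')\le I(\xi\,;V,\pi_s)\le I(\xi\,;V)+\mathbb E\,\mathrm{KL}(\pi_s\|\pi_0).
$$

By Itô's formula, $\mathrm{KL}(\pi_s\|\pi_0)$ has drift $\tfrac12\operatorname{tr}\tilde G_s\le d/2$. This proves the second bound in (3).

*The conditional mean.* Since $f_s$ is centered given $V$, we have $\sum_{\omega'}\pi_s(\omega')e(x')f_s(\omega')^{\top}=\Sigma_s$. Thus $\pi_s(\omega)\sum_{\omega'}\pi_s(\omega')e(x')$ has drift $\pi_s(\omega)\Sigma_s(\Sigma_s+\delta I)^{-1}f_s(\omega)$, and

$$
\pi_0(\omega)\bigl(\mathbb E[e(Y)\mid\omega]-\bar e\bigr)=\int_0^t\mathbb E\bigl[\pi_s(\omega)\,\Sigma_s(\Sigma_s+\delta I)^{-1}f_s(\omega)\bigr]\mathrm ds .
$$

Replacing $\Sigma_s(\Sigma_s+\delta I)^{-1}$ by the identity changes the right side by at most $t\sqrt{\delta d}/2$ in norm, because

$$
\sum_\omega\pi_s(\omega)\bigl\|\delta(\Sigma_s+\delta I)^{-1}f_s(\omega)\bigr\|^2=\delta^2\operatorname{tr}\bigl[\Sigma_s(\Sigma_s+\delta I)^{-2}\bigr]\le\frac{\delta d}4 .
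$$

By the definition of $\xi'$,

$$
\int_0^t\mathbb E[\pi_s(\omega)f_s(\omega)]\,\mathrm ds=t\,\pi_0(\omega)\bigl(e(x)-\mathbb E[e(\xi')\mid\omega]\bigr).
$$

Let $\delta\to0$ along a sequence for which the laws of $(V,\xi,Y)$ and $(V,\xi,\xi')$ converge. They live on fixed finite sets, so the marginals, the independence and (3) pass to the limit. The limit satisfies (4). $\square$

### B.2 Proof of Theorem 5.2

We use the inequality of Davis (1970): martingale differences $\Delta_i$ satisfy $\mathbb E|\sum_i\Delta_i|\le C_0\,\mathbb E(\sum_i\Delta_i^2)^{1/2}$ for an absolute constant $C_0$.

*Notation.* It suffices to treat subsequences with $d\le2k\log m$. By symmetry fix $S=[k]$. Put $n=k-r+1$. Write the labels of a gate as $(\zeta,\xi)$, where $\zeta$ lists the first $r-1$ labels. Let $P$ be the product law of $(\zeta,\xi,Y_1,\dots,Y_n)$. With $w=w(\zeta,\xi)$ and $\bar e=\mathbb Ee(\xi)$, define

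$$
A_i=\langle w,e(Y_i)\rangle,\qquad\bar A=\langle w,\bar e\rangle,\qquad
\theta'=\theta(\zeta,\xi)-\sum_{l<r}\langle w,e(\zeta_l)\rangle-n\bar A .
$$

For any law $Q$ of these labels and any $C>0$, the variational formula for relative entropy gives

$$
C\log m\cdot\mathbb E_Q\Bigl(\sum_{i\le n}A_i^2\Bigr)^{1/2}\le\mathrm{KL}(Q\|P)+\log\mathbb E\,m^{C\kappa}.
$$

Since $C$ is arbitrary, (2) implies that for every fixed $K$,

$$
\sup\Bigl\{\mathbb E_Q\Bigl(\sum_{i\le n}A_i^2\Bigr)^{1/2}:\ \mathrm{KL}(Q\|P)\le K\log m\Bigr\}\to0 . \tag{B.2}
$$

Taking $Q=P$ and applying Jensen's inequality given $(\zeta,\xi)$ also gives $\sqrt n\,\mathbb E|\bar A|\to0$.

*The bias.* The gate $(1,\dots,r)$ must fire, and there are $n-1$ other active features. Reliability therefore gives

$$
P\Bigl(a-\bar A+\sum_{i<n}(A_i-\bar A)>\theta'\Bigr)\to1 .
$$

The sum tends to zero in probability by Davis's inequality and the two preceding estimates. Since $a\to1$ and $\bar A\to0$ in probability,

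$$
P(\theta'>1+\varepsilon)\to0\qquad\text{for every }\varepsilon>0. \tag{B.3}
$$

*The coupling.* Fix $\tau>1$ and put $t=\tau/n$. Suppose first that $\Omega$ is finite. Define $Q$ by drawing $\xi\sim\mu$ and then drawing each $Y_i$ from Lemma 5.1 with $V=Y_{<i}$. Draw $\zeta$ independently from its product law. The labels $Y_1,\dots,Y_n$ are mutually independent with law $\mu$, so

$$
\mathrm{KL}(Q\|P)=I(\xi\,;Y_1,\dots,Y_n)=\sum_{i\le n}I(\xi,Y_{<i}\,;Y_i)\le\frac{\tau^2d}{2n}. \tag{B.4}
$$

Let $\xi_i'$ be the second variable supplied by the lemma at step $i$. By (4),

$$
\mathbb E_Q[A_i\mid\zeta,\xi,Y_{<i}]=\bar A+t(a-\beta_i),\qquad
\beta_i=\mathbb E\bigl[\langle w,e(\xi_i')\rangle\mid\zeta,\xi,Y_{<i}\bigr]. \tag{B.5}
$$

For general $\Omega$, choose a finite partition, and let $\tilde e$ be the conditional mean of $e$ on its cells. By square integrability, the partition can be chosen so that $\tilde a=\langle w,\tilde e(\xi)\rangle$ satisfies $\mathbb E|\tilde a-a|\le1/k$. Apply the lemma to the cells and to $\tilde e$, and draw each $Y_i$ and $\xi_i'$ from $\mu$ conditioned on its cell. The information bounds are unchanged, and (B.5) holds with $\tilde a$ in place of $a$. Only $\mathbb E|a-1|\to0$ is used below, so we keep the notation $a$.

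By (3) and (B.4), $I(\xi\,;\xi_i')\le(\tau^2+\tau)d/(2n)=O(\log m)$. Apply (B.2) to the law in which $Y_1=\xi_i'$ and $Y_2,\dots,Y_n$ are fresh independent labels. This gives $\max_i\mathbb E|\beta_i|\to0$.

Put $\Delta_i=A_i-\bar A-t(a-\beta_i)$. These are martingale differences under $Q$. Davis's inequality and the triangle inequality give

$$
\mathbb E_Q\Bigl|\sum_{i\le n}\Delta_i\Bigr|\le C_0\Bigl[\mathbb E_Q\Bigl(\sum_{i\le n}A_i^2\Bigr)^{1/2}+\sqrt n\,\mathbb E|\bar A|+\frac{\tau\,\mathbb E|a|}{\sqrt n}+\tau\max_i\mathbb E|\beta_i|\Bigr]\to0 .
$$

Hence $\sum_{i\le n}(A_i-\bar A)\to\tau$ in $Q$-probability. The variable $\theta'$ has the same law under $P$ and $Q$. By (B.3), the event

$$
\mathcal F=\Bigl\{\sum_{i\le n}(A_i-\bar A)>\theta'\Bigr\}
$$

has $Q(\mathcal F)\to1$. This event says that the gate with labels $(\zeta,\xi)$ fires when the active labels are $(\zeta,Y_1,\dots,Y_n)$.

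*Counting inactive features.* Let $q=P(\mathcal F\mid\zeta,Y_1,\dots,Y_n)$. In the network, condition on the active labels. The gates $(1,\dots,r-1,j)$ with $j>k$ then fire independently, each with probability $q$, and none of them should fire. Reliability implies $\mathbb E(1-q)^{m-k}\to1$, so $q\le1/(m-k)$ with probability tending to one. The same holds under $Q$, because $(\zeta,Y_1,\dots,Y_n)$ has the same law under both measures.

The event $\mathcal F'=\mathcal F\cap\{q\le1/(m-k)\}$ thus satisfies $Q(\mathcal F')\to1$ and $P(\mathcal F')\le1/(m-k)$. Data processing and (B.4) give

$$
\frac{\tau^2d}{2n}\ge Q(\mathcal F')\log\frac1{P(\mathcal F')}-\log2\ge(1-o(1))\log m .
$$

Since $n\sim k$ and $\tau>1$ was arbitrary, $d\ge(2-o(1))k\log m$. $\square$

### B.3 Two incoherent ensembles

Assume $d\asymp k\log m$, and fix $C>0$ and $\varepsilon\in(0,1)$.

*Gaussian columns.* Let $e(\xi)\sim N(0,I_d/d)$ and $w=\sum_{l\le r}e(\xi_l)$. The signal has mean $1$ and variance $O(1/d)$. We have $\kappa^2=\|w\|^2Z/d$, where $Z$ and $d\|w\|^2/r$ are independent chi-square variables with $k$ and $d$ degrees of freedom. Hence

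$$
2\kappa\le\varepsilon\|w\|^2+\frac Z{\varepsilon d}.
$$

A chi-square variable with $j$ degrees of freedom has logarithmic moment generating function at most $2sj$ for $0\le s\le1/4$. For large $k$ it follows that

$$
\log\mathbb E\,m^{C\kappa}\le C\varepsilon r\log m+\frac{Ck\log m}{\varepsilon d}=C\varepsilon r\log m+O(1).
$$

Since $\varepsilon$ is arbitrary, (2) holds.

*Hashed columns.* Take $L\asymp\log m$ blocks of $B\asymp k$ coordinates. Let a column have one uniformly placed $1$ in each block, and let $w=L^{-1}\sum_{l\le r}e(\xi_l)$. Then $\mathbb E|a-1|=(r-1)/B$. By the triangle and Hölder inequalities, it suffices to check (2) for $r=1$. In that case $L\kappa=(\sum_{i\le k}o_i^2)^{1/2}$ with independent overlaps $o_i\sim\mathrm{Bin}(L,1/B)$, so

$$
L\kappa\le\varepsilon L+\sum_{i\le k}\bigl(\varepsilon o_i+o_i\mathbf 1\{o_i>\varepsilon^2L\}\bigr).
$$

Put $C'=C\log m/L=O(1)$. The bound $\mathbb P(o_i=j)\le(eL/(jB))^j$ gives

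$$
\mathbb E\exp\bigl(C'\varepsilon o_i+C'o_i\mathbf 1\{o_i>\varepsilon^2L\}\bigr)\le\exp\bigl(O(\varepsilon L/k)\bigr)+o(1/k).
$$

Therefore $\log\mathbb E\,m^{C\kappa}\le O(\varepsilon L)+o(1)$, with an implied constant independent of $\varepsilon$. This proves (2). $\square$
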